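# The Conditioning Capacity of Blockwise Orbit Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Puig's orbit framework, one wrapped weighted shift on $\mathbb R^d$ serves $K$ blocks of $s$ anchors, and each block is interpolated through a matrix of orbit representatives. We study the best condition number of these matrices for worst-case anchors, optimizing over positive weights, depths, and column scalings. For one block, the optimal value is $1$ if $s<d$ and exactly $\sqrt d+\sqrt{d-1}$ if $s=d$. Each further block costs one anchor: for even $d$ and $K\le cd$, with $c>0$ absolute, the value is $1$ if and only if $s\le d-K$. This loss stops at half the dimension. For $s\le\lceil d/2\rceil$ the value is $1$ for every $K$, whereas for even $d$ and $s>d/2$ it grows linearly in $K$. Finally, we construct full blocks whose condition number is at least $d^{1/8-o(1)}$ even when weights of both signs are allowed.

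## 1. Introduction

An exact interpolation scheme is useful only if the linear systems behind it are reasonably conditioned. Puig [11] interpolates a block of anchors $x_1,\dots,x_s\in\mathbb R^d$ by moving each anchor along its orbit under a wrapped weighted shift $W$. If
$$Z=[W^{L_1}x_1\ \cdots\ W^{L_s}x_s]$$
has independent columns, then $J=YZ^\dagger$ matches the targets $Y$, and $\|J\|\le\|Y\|_F/\sigma_{\min}(Z)$. That paper shows that independence holds for almost every shift, provided it holds for one. It gives no estimate of how well conditioned $Z$ can be made.

We determine the limits of this construction in several regimes. The answer depends on a feature that independence does not detect: all blocks share the same shift. Write $\chi(d,s,K)$ for the best condition number that positive weights can guarantee for $K$ blocks of size $s$ (Definition 3.1). Our results are the following.

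| Regime | Value of $\chi(d,s,K)$ |
|---|---|
| $K=1$, $s<d$ | $1$ |
| $K=1$, $s=d$ | $\sqrt d+\sqrt{d-1}$ |
| $K\le cd$, $s\le d-K$ | $1$ |
| $2\le q\mid d$, $K\le d/q$, $s>d-K$ | at least $\sqrt q+\sqrt{q-1}$ |
| any $K$, $s\le\lceil d/2\rceil$ | $1$ |
| any $K$, $d$ even, $s>d/2$ | between $\lfloor K/d\rfloor$ and $16d^4K$ |

The common mechanism is that a weighted shift is a diagonal conjugate of the cyclic shift, up to a scalar. A steep diagonal pushes orbit vectors toward coordinate axes, but it also suppresses the coordinates where it is largest. The lower bounds force one suppressed coordinate per block. The upper bounds order the coordinates so that nothing more is lost.

Section 3 states the results, and Section 4 illustrates them and records what remains open. Full proofs are in Appendix A.

## 2. Relation to prior work

The closest work is the blockwise interpolation theory of [11, Section 3.2]. The subsequent paper [12] uses the same shifts for output steering. Wu [15] optimizes frame condition numbers over sampling times and weights for a fixed positive or normal operator. Here the operator is itself optimized, and each orbit contributes one vector. We know of no earlier upper or lower bounds for $\chi$.

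Choosing one independent vector from each of several sets is the subject of Rado's theorem [13]. Its quantitative counterparts belong to restricted invertibility [3, 8], including the recent theorem of Chen and Liu [4] with prescribed group cardinalities. Those results bound the smallest singular value of a selection from a fixed family, under spectral assumptions. Our anchors are arbitrary nonzero vectors, and the $K$ selection problems are coupled through the weights.

Several tools are borrowed. Optimal diagonal scaling goes back to Bauer [1] and van der Sluis [14], and scaling that makes a matching of entries dominant appears in Olschowka and Neumaier [10]. Lemma 3.3 ends with the Kantorovich inequality [7]. Lemma A.1 is a one-sided form of the Grinberg–Sevast'yanov argument for the Steinitz lemma [6]. The upper bound linear in $K$ uses the maximal-volume principle, as in [5].

## 3. A Conditioning Theory for Orbit Blocks

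**Standing notation.** Let $d\ge2$ and $1\le s\le d$, and index coordinates by $\mathbb Z_d$. A *block* is a list $X=(x_1,\dots,x_s)$ of nonzero vectors, called anchors. The shift is $We_j=w_je_{j-1}$. Weights are positive unless stated otherwise, as in the main predictive runs of [11]. We write $\operatorname{cond}Z=\sigma_{\max}(Z)/\sigma_{\min}(Z)$, with value $\infty$ for dependent columns. Deleting columns cannot increase this ratio.

### 3.1. The quantity to be optimized

Put $r=(\prod_jw_j)^{1/d}$. There are $\delta_j>0$ with $w_j=r\delta_j/\delta_{j-1}$, and every choice of positive $r$ and $\delta$ defines a shift. Telescoping gives
$$(W^Lx)_p=r^L\,\frac{\delta_{p+L}}{\delta_p}\,x_{p+L}.\tag{3.1}$$

**Definition 3.1 (Optimal orbit conditioning).** Set
$$\chi_W(X)=\inf_{0\le L_i<d,\ c_i>0}\operatorname{cond}\,[c_1W^{L_1}x_1\ \cdots\ c_sW^{L_s}x_s],$$
$$\chi(d,s,K)=\sup_{X_1,\dots,X_K}\ \inf_W\ \max_{k\le K}\chi_W(X_k).$$
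The *conditioning capacity* $s_*(d,K)$ is the largest $s$ with $\chi(d,s,K)=1$.

The scale-free form of the bound in [11] is $\|J\|\|Z\|\le\operatorname{cond}(Z)\|Y\|_F$, with equality for suitable rank-one $Y$. We allow the factors $c_i$ because rescaling an anchor together with its target leaves $J$ unchanged. Our lower bounds apply in particular to the unscaled matrices.

The factors $c_i$ absorb $r^{L_i}$, so the cycle product may be fixed at any positive value. Note also that $\chi$ is nondecreasing in $s$ and $K$.

### 3.2. Steering orbits toward coordinate axes

A *ranking* is a bijection $\operatorname{rk}:\mathbb Z_d\to\{0,\dots,d-1\}$. Let $U_n$ be the set of the $n$ lowest-ranked coordinates. Put $h_j=3^{\operatorname{rk}(j)}$, and let $W_T$ be a shift with $\delta_j=T^{h_j}$.

An anchor $x$ *reaches* the coordinate $p$ if, for some depth $L$,
$$W_T^Lx/\|W_T^Lx\|\longrightarrow\pm e_p\qquad(T\to\infty).$$
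An anchor is *axial* if its support is a single point.

**Lemma 3.2 (Reachable coordinates).**

1. An axial anchor reaches every coordinate.
2. Every anchor reaches all coordinates ranked below the highest-ranked point of its support.
3. An anchor with two-point support reaches at least $(d-1)/2$ coordinates.
4. If $\operatorname{rk}(j)=j$, every anchor reaches at least $\lceil d/2\rceil$ coordinates.
5. Suppose that, for each $1\le n\le s$, at most $n-1$ anchors of $X$ reach fewer than $n$ coordinates. Then $\chi_{W_T}(X)\to1$.

See Subsection A.1 for the proof. Let $N_X(U)$ count the nonaxial anchors of $X$ supported in $U$. By parts 1 and 2, the condition in part 5 holds at $n$ whenever
$$N_X(U_n)\le n-1.\tag{3.2}$$

### 3.3. One block: the cost of the last anchor

Part 2 of Lemma 3.2 never supplies the highest-ranked coordinate. The next lemma measures the obstruction at that coordinate.

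**Lemma 3.3 (A suppressed row).** Let $Z$ be a nonnegative $q\times q$ matrix, $q\ge2$, whose row $0$ satisfies
$$|Z_{0i}|^q\le\prod_p|Z_{pi}|\quad\text{for every }i.\tag{3.3}$$
Then $\operatorname{cond}Z\ge\sqrt q+\sqrt{q-1}$.

*Proof.* We may assume that $Z$ is invertible. Set $H=ZZ^\top$. By the arithmetic–geometric mean inequality, $\sum_pZ_{pi}\ge qZ_{0i}$. Multiplying by $Z_{0i}$ and summing over $i$ gives $\sum_{p\ne0}H_{0p}\ge(q-1)H_{00}$. Cauchy–Schwarz then gives $(H^2)_{00}\ge qH_{00}^2$.

Let $\alpha\le\beta$ be the extreme eigenvalues of $H$. Since $(H-\alpha I)(\beta I-H)\succeq0$,
$$(H^2)_{00}\le(\alpha+\beta)H_{00}-\alpha\beta\le\frac{(\alpha+\beta)^2}{4\alpha\beta}H_{00}^2.$$
Thus $\kappa=\operatorname{cond}Z=\sqrt{\beta/\alpha}$ satisfies $\kappa+\kappa^{-1}\ge2\sqrt q$, which is the claim. ∎

**Theorem 3.4 (Exact value for one block).** For every $d\ge2$,
$$\chi(d,s,1)=1\quad(s<d),\qquad\chi(d,d,1)=\sqrt d+\sqrt{d-1}.$$

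*Proof sketch.* A greedy ranking steers any $d-1$ anchors to distinct axes. One can arrange that the last anchor, once normalized, has a component of size at least $d^{-1/2}$ on the missing axis. For constant anchors, the row where $\delta$ is largest satisfies (3.3). Subsections A.2 and A.3 give the details.

In particular, the hypothesis $\Omega_D\ne\varnothing$ in the genericity theorem of [11] holds for every block of at most $d$ nonzero anchors.

**Remark 3.5 (An open set of examples).** Suppose that all entries of $d$ anchors lie in $[1,M]$, and let $p_0$ maximize $\delta$. By (3.1) and the arithmetic–geometric mean inequality, $Z^\top\mathbf 1\ge(d/M)Z^\top e_{p_0}\ge0$ entrywise. Taking norms gives $\operatorname{cond}Z\ge\sqrt d/M$ for all positive weights, depths, and scalings. The order $\sqrt d$ therefore does not depend on the anchors being collinear.

### 3.4. Several blocks: one anchor per block

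**Theorem 3.6 (Coset obstruction).** If $q\ge2$ divides $d$ and $K\le d/q$, then
$$\chi(d,d-K+1,K)\ge\sqrt q+\sqrt{q-1}.$$

*Proof sketch.* Support the blocks on $K$ cosets of the subgroup of order $q$. Examine the block on whose coset $\delta$ has the smallest ratio of maximum to geometric mean. Its representatives must fill one of the $K$ cosets, and Lemma 3.3 applies there. See Subsection A.2.

With one anchor fewer, there is no obstruction at all.

**Theorem 3.7 (Simultaneous orthogonalization).** There is an absolute constant $c>0$ such that
$$\chi(d,d-K,K)=1$$
whenever $K\le cd$. The same holds whenever $K(2K+1)\le d$.

*Proof sketch.* We need one ranking that serves all blocks. Random thinning finds a set of coordinates containing few supports from any block, and repeated thinning orders that set. A Steinitz argument orders the remaining coordinates, using exactly the $K$ spare dimensions. See Subsection A.4.

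### 3.5. Arbitrarily many blocks: the threshold at half the dimension

**Theorem 3.8 (Half-dimension threshold).** If $s\le\lceil d/2\rceil$, then $\chi(d,s,K)=1$ for every $K$. If $d$ is even and $s>d/2$, then
$$\lfloor K/d\rfloor\le\chi(d,s,K)\le16d^4K.$$
The upper bound holds for all $d$ and $s$.

*Proof sketch.* The first assertion follows from Lemma 3.2. For the lower bound, anchors supported on antipodal pairs force two representatives into a common plane. A grid of such anchors contains one for which the two are nearly parallel. The upper bound uses random weights and depths of maximal volume. See Subsection A.5.

Taking $q=2$ in Theorem 3.6 and combining Theorems 3.6–3.8 gives the following.

**Corollary 3.9 (Conditioning capacity).** For even $d$ and every $K$,
$$d/2\le s_*(d,K)\le\max\{d-K,\ d/2\}.$$
The right inequality is an equality if $K\le cd$, if $K(2K+1)\le d$, or if $K\ge d/2$.

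### 3.6. Weights of both signs

Define $\chi^\pm$ like $\chi$, allowing all nonzero real weights. All upper bounds above remain valid. The obstructions persist in the following form.

**Theorem 3.10 (Signed weights).**

1. If $q\ge3$ is an odd divisor of $d$ and $K\le d/q$, then $\chi^\pm(d,d-K+1,K)\ge1+\varepsilon_q$, where $\varepsilon_q>0$ depends only on $q$.
2. For all sufficiently large $d$, there is a block $X$ of $d$ anchors in $\{-1,1\}^d$ such that every real wrapped weighted shift satisfies
$$\chi_W(X)\ge\frac{d^{1/8}}{32(\log d)^{3/8}}.$$

*Proof sketch.* An orthogonal matrix satisfying (3.3) is a normalized Hadamard matrix, which is impossible in odd order. For part 2, take random signs with a small bias. The bias penalizes repeated depths, and this forces $\delta$ to be large on many coordinates. The corresponding rows then have small independent entries and produce a small singular value. See Subsection A.6.

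## 4. Examples and scope

**An extremal block.** Take $d=3$, three anchors equal to $(1,1,1)$, and $\delta=(T,1,1)$. The orbit directions are
$$(1,1,1),\qquad(T^{-1},1,T),\qquad(T^{-1},T,1).$$
After normalization, their condition number tends to $\sqrt3+\sqrt2$. By Lemma 3.3, no positive shift does better.

**Dimension 100.** This is one of the dimensions used in [11]. The capacity is $100-K$ for $K\le6$ and $50$ for $K\ge50$. Four blocks of size $96$ can always be made arbitrarily close to orthonormal. Four blocks of size $97$ can force condition number at least $5+\sqrt{24}$. The target block sizes in the main runs of [11] are at most $\lceil d/3\rceil$, so they lie below the half-dimension threshold.

**Limitations.** The value $1$ is an infimum, and our constructions approach it with diverging weight ratios. They show that the lower-bound thresholds cannot be improved, but they are not numerical recommendations.

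The lower bounds for several blocks use anchors with zero entries. Some such feature is necessary: if all anchors share a nonzero coordinate, ranking it highest gives the value $1$ for $s<d$ and every $K$.

Three questions remain open. We do not determine $s_*(d,K)$ throughout the range $cd<K<d/2$. We do not determine the threshold for arbitrarily many blocks when $d$ is odd. For signed weights, the growth of $\chi^\pm(d,d,1)$ is located only between $d^{1/8-o(1)}$ and $2\sqrt d$.

## Appendix A. Proofs

### A.1. Reachable coordinates

**Proof of Lemma 3.2.** Let $A$ be the support of $x$. By (3.1), for $a\in A$ the entry of $W_T^Lx$ at $a-L$ equals $r^Lx_aT^{h_a-h_{a-L}}$. If $a$ is the unique maximizer of this exponent on $A$, then $x$ reaches $a-L$. Part 1 follows.

For part 2, let $a$ be the highest-ranked point of $A$, let $p$ have lower rank, and take $L=a-p$. The exponent at $a$ is at least $2h_a/3$. Every other exponent is below $h_a/3$.

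For part 3, let $L\ne0$. An equality $h_a-h_{a-L}=h_b-h_{b-L}$ forces $\{a,b-L\}=\{b,a-L\}$ as multisets, by uniqueness of ternary expansions. Hence $a=b$. So each of the $d-1$ nonzero depths yields a reached coordinate. Each coordinate arises from at most $|A|=2$ depths.

For part 4, we may assume $a=\min A<b=\max A$. Part 2 supplies the coordinates $0,\dots,b-1$. For $1\le u\le d-1-b$, the depth $d-u$ has exponents $3^j(1-3^u)$, $j\in A$, which are largest at $j=a$. This supplies $a+1,\dots,a+d-1-b$. Since $a+1\le b$, the two ranges together contain at least $\max\{b,d-b\}\ge\lceil d/2\rceil$ coordinates.

For part 5, list the anchors by increasing number of reached coordinates. The $n$th reaches at least $n$, so distinct coordinates can be assigned greedily. The normalized orbit matrices then converge to a matrix with orthonormal columns. ∎

### A.2. The coset obstruction

**Proof of Theorem 3.6.** Let $C_1,\dots,C_{d/q}$ be the cosets of the subgroup of order $q$. For $k\le K$, let $X_k$ consist of $d-K+1$ positive multiples of the indicator of $C_k$.

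Fix a shift. Let $g_k$ be the geometric mean of $\delta$ on $C_k$, and set $\gamma_k=\max_{C_k}\delta/g_k$. Choose $k\le K$ minimizing $\gamma_k$, and consider any scaled orbit matrix for $X_k$.

Each column is supported on one coset. If a coset receives more than $q$ columns, the matrix has dependent columns and we are done. Otherwise some $C_l$ with $l\le K$ receives exactly $q$ columns, since the total exceeds $d-K$.

On $C_l$, each of these columns has entries $c\,\delta_{p+L}/\delta_p$, where $c>0$ and $C_l+L=C_k$. Their geometric mean is $cg_k/g_l$. At a point maximizing $\delta$ on $C_l$, the entry is at most
$$c\,\frac{\gamma_kg_k}{\gamma_lg_l}\le c\,\frac{g_k}{g_l}.$$
These columns therefore form a $q\times q$ matrix satisfying (3.3), padded with zero rows. Lemma 3.3 completes the proof. ∎

### A.3. One block

**Proof of Theorem 3.4.** The lower bound is Theorem 3.6 with $q=d$ and $K=1$.

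Given $d-1$ anchors, assign ranks from highest to lowest. As long as some support contains no ranked coordinate, choose the next coordinate from such a support. Then $U_n$ contains at most $n-1$ of the supports.

List the anchors by increasing highest rank. The $n$th has highest rank at least $n$, so it reaches the coordinate of rank $n-1$. Thus the anchors can be steered onto all the axes except the highest-ranked one. This proves the case $s<d$.

Now let $s=d$. If some anchor is axial, apply this construction to the others and send the axial anchor to the remaining axis.

Otherwise, normalize the anchors to unit length, and write $x_{i,a}$ for the $a$th entry of $x_i$. Some coordinate $a$ satisfies $\sum_ix_{i,a}^2\ge1$. No entry has modulus $1$, so $a$ lies in at least two supports. After relabeling, $x_{1,a}^2\ge1/d$.

Apply the greedy construction to $x_2,\dots,x_d$, choosing $a$ first, and give $x_1$ depth $0$. The normalized matrices converge to one with columns $x_1$ and $\pm e_p$, $p\ne a$. The extreme eigenvalues of its Gram matrix are $1\pm t$, where $t=(1-x_{1,a}^2)^{1/2}$. Its condition number is
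$$\sqrt{\frac{1+t}{1-t}}=\frac{1+t}{|x_{1,a}|}\le\sqrt d+\sqrt{d-1}.\qquad∎$$

### A.4. A common ranking for several blocks

**Lemma A.1 (One-sided rearrangement).** Let $|V|=m\ge1$, and let $\nu_1,\dots,\nu_K$ be nonnegative weight functions on $V$. There is a chain $\varnothing=V_0\subset\dots\subset V_m=V$, with $|V_i|=i$, such that
$$\nu_k(V_i)\ge\frac{i-K+1}{m}\,\nu_k(V)\quad\text{for all }i,k.$$

*Proof.* The inequality is trivial for $i<K$, so assume $m\ge K$. Descending from $i=m$, we maintain $\lambda\in[0,1]^{V_i}$ with
$$\sum_v\lambda_v\le i-K+1,\qquad\sum_v\lambda_v\nu_k(v)\ge\frac{i-K+1}{m}\nu_k(V)\quad(k\le K).$$
This implies the required inequality for $V_i$. Initially take $\lambda\equiv(m-K+1)/m$.

Let $i\ge K$. Multiplying $\lambda$ by $(i-K)/(i-K+1)$ shows that the polytope
$$\Big\{\lambda\in[0,1]^{V_i}:\ \sum_v\lambda_v\nu_k(v)\ge\frac{i-K}{m}\nu_k(V)\text{ for all }k\Big\}$$
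has a point, and hence a vertex, with coordinate sum at most $i-K$. At a vertex, at least $i-K$ coordinates belong to $\{0,1\}$. If no coordinate were zero, the sum would exceed $i-K$. Delete a zero coordinate to obtain $V_{i-1}$. ∎

Below, the members of a family of sets are counted with multiplicity.

**Lemma A.2 (Thinning).** For each $0<\vartheta\le2^{-6}$ there is $c_\vartheta>0$ with the following property. Let $|V|=m\ge16/\vartheta$ and $M>0$. Take at most $c_\vartheta m$ families, each consisting of at most $M$ pairs or triples in $V$, and one further family $\mathcal T$ of triples. Then some $V'\subset V$ of size $\lceil\vartheta m/4\rceil$ contains

- at most $2\vartheta^2M$ members of each of the first families, and
- at most $(|V'|/m)^2|\mathcal T|$ members of $\mathcal T$.

*Proof.* Let $R$ contain each point independently with probability $\vartheta$. We use the bounded differences inequality [9]: if changing the $v$th independent variable changes $f$ by at most $b_v$, then
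$$\Pr(f>\mathbb Ef+t)\le\exp\Big(-2t^2\big/\sum_vb_v^2\Big).$$

Fix one of the first families. For an integer $l\ge1$, let $B_l$ be the set of points of degree greater than $M/l$. Then $|B_l|\le3l$. Let $f_l$ count the members contained in $R\setminus B_l$. We have $\mathbb Ef_l\le\vartheta^2M$, and the squared degrees outside $B_l$ sum to at most $3M^2/l$. Hence
$$\Pr(f_l>2\vartheta^2M)\le\exp(-2\vartheta^4l/3).$$
Delete $B_l$ for the least $l$ with $f_l\le2\vartheta^2M$. Such an $l$ exists because $f_l=0$ for $l>M$. The expected number of deleted points is at most
$$C_\vartheta=3\sum_{l\ge0}\exp(-2\vartheta^4l/3).$$

Set $c_\vartheta=\vartheta/(16C_\vartheta)$, and let $B$ be the union of the deletions over all the first families. Each of the following events has probability at most $1/4$:

- $|B|>\vartheta m/4$, by Markov's inequality;
- $|R|<\vartheta m/2$, by Chebyshev's inequality;
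- $R$ contains more than $4\vartheta^3|\mathcal T|$ members of $\mathcal T$, by Markov's inequality.

Choose an outcome avoiding all three, and take $V'\subset R\setminus B$ of the stated size. The last requirement holds because $4\vartheta^3\le(\vartheta/4)^2$. ∎

**Proof of Theorem 3.7.** Let $s=d-K$ and write $N_k=N_{X_k}$.

*Step 1: Ordering the high coordinates.* Suppose that $P\subsetneq\mathbb Z_d$ satisfies
$$N_k(P)\le|P|-K\quad\text{for all }k.\tag{A.1}$$
We give $P$ the lowest ranks and arrange that (3.2) holds for all $n\ge|P|$.

Put $V=\mathbb Z_d\setminus P$ and $m=|V|$. Assign each nonaxial anchor not supported in $P$ to one point of its support in $V$. Let $\nu_k$ count the assignments from $X_k$, so that $\nu_k(V)\le s-N_k(P)$. Rank $V$ so that the set $V_i$ from Lemma A.1 consists of the $i$ highest-ranked coordinates.

Let $n=d-i$. If $i<K$, then $N_k(U_n)\le s\le n-1$. Otherwise set $t=(i-K+1)/m\in[0,1]$. Then
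$$\begin{aligned}N_k(U_n)&\le N_k(P)+(1-t)\nu_k(V)\\&\le t(|P|-K)+(1-t)(d-K)=d-tm-K=n-1.\end{aligned}$$

*Step 2: The case $K(2K+1)\le d$.* Choose a pair inside every nonaxial support. The resulting graph has at most $Kd$ edges. By Turán's bound it has an independent set of size at least $d/(2K+1)\ge K$.

Let $P$ be an independent set of size $K$. Then $N_k(P)=0$. Thus (A.1) holds, and (3.2) also holds for $n\le|P|$. Step 1 and Lemma 3.2 finish this case.

*Step 3: Choosing the low coordinates when $K\le cd$.* Set
$$c=\min\{2^{-21},\ c_{2^{-12}},\ 2^{-17}c_{2^{-6}}\}.$$
Since $1\le K\le cd$, we have $d\ge2^{21}$. Keep every two-point support, and replace every larger support by a triple inside it. This can only increase the number of supports contained in a given set.

Call a set $Q$ *thin* if it contains at most $2^{-9}|Q|$ triples from each block and at most $c|Q|^2$ triples in total.

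Apply Lemma A.2 to the $K$ blocks, with $V=\mathbb Z_d$, $\vartheta=2^{-12}$, and $M=d$. Let $\mathcal T$ consist of all the triples, so that $|\mathcal T|\le cd^2$. We obtain a thin set $P$ with
$$|P|=\lceil2^{-14}d\rceil\le(d-1)/2,\qquad N_k(P)\le2^{-23}d\le2^{-9}|P|.$$
Since $K\le2^{-7}|P|$, condition (A.1) holds.

*Step 4: Ordering the low coordinates.* Let $Q$ be thin, of size $m\ge2^{10}$. At most $2^{17}cm$ blocks have more than $2^{-17}m$ triples in $Q$. Apply Lemma A.2 to the triples of these blocks in $Q$, with $\vartheta=2^{-6}$ and $M=2^{-9}m$. Take $\mathcal T$ to be all triples in $Q$.

The resulting set $Q'$ has size $\lceil2^{-8}m\rceil$. It contains at most $2^{-17}m\le2^{-9}|Q'|$ triples from every block, and at most $c|Q'|^2$ in total. So $Q'$ is thin.

Iterate from $P$ until the size falls below $2^{10}$. The last set contains no triple, because $2^{20}c<1$. Rank $P$ so that all these nested sets are initial segments. If $Q'\subset U_n\subset Q$ for consecutive sets, then $U_n$ contains at most $2^{-9}|Q|<|Q'|\le n$ triples from each block. Thus, for every $1\le n\le|P|$, each block has at most $n-1$ triples in $U_n$.

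For these $n$, anchors with one- or two-point support reach at least $n$ coordinates, since $|P|\le(d-1)/2$. Any other anchor reaching fewer than $n$ coordinates has its triple in $U_n$. The condition in part 5 of Lemma 3.2 therefore holds for $n\le|P|$. Step 1 supplies it for all larger $n$, and so $\chi_{W_T}(X_k)\to1$ for every $k$. ∎

### A.5. The half-dimension threshold

**Proof of Theorem 3.8.** For $s\le\lceil d/2\rceil$, parts 4 and 5 of Lemma 3.2 apply to every block with the ranking $\operatorname{rk}(j)=j$.

*Lower bound.* Let $d$ be even, $s>d/2$, and $n=\lfloor K/d\rfloor\ge1$. For each $a\in\mathbb Z_d$ and $\tau\in\{1/n,2/n,\dots,1\}$, form a block of $s$ positive multiples of $e_a+\tau e_{a+d/2}$. This uses $nd\le K$ blocks.

Fix a shift. Among the antipodal pairs, choose one with the smallest ratio of larger to smaller value of $\delta$. Label it so that $\delta_{a+d/2}=\theta\delta_a$ with $\theta\ge1$. Consider the block at $a$ whose parameter satisfies $1/\theta\le\tau\le1/\theta+1/n$, and put $y=\tau\theta\ge1$.

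Since $s>d/2$, two of its representatives lie on the same antipodal pair $\{p,p'\}$. Write $\delta_{p'}=\theta'\delta_p$, with $\theta'\ge\theta$. By (3.1), their slopes belong to $\{y/\theta',\,1/(y\theta')\}$. The angle $\varphi$ between them therefore satisfies
$$\tan\varphi\le\frac{y-1/y}{\theta'}\le\frac{2(y-1)}\theta\le\frac2n.$$
The condition number $\kappa$ of two columns $z,z'$ at angle $\varphi$ obeys
$$\kappa+\kappa^{-1}=\frac{\|z\|^2+\|z'\|^2}{\|z\|\|z'\|\sin\varphi}\ge\frac2{\sin\varphi}.$$
Hence $\kappa\ge\cot(\varphi/2)\ge2\cot\varphi\ge n$.

*Upper bound.* It suffices to treat $s=d$ and unit anchors. Choose the $\delta_j$ independently and uniformly in $[1,2]$. Put $D=\operatorname{diag}(\delta)$ and $W=D^{-1}SD$, where $S$ is the unweighted shift.

For an anchor $x$, the singular values of $[S^LDx]_{0\le L<d}$ are the numbers $|\sum_j\delta_jx_j\zeta^j|$ with $\zeta^d=1$. Some entry of $x$ has modulus at least $d^{-1/2}$. Conditioning on the $\delta_j$ at all other coordinates shows that each of these numbers is below $\eta$ with probability at most $2\eta\sqrt d$. There are $Kd^2$ such numbers. So for $\eta=(4Kd^{5/2})^{-1}$, some $D$ makes all of them at least $\eta$.

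In each block, choose depths maximizing $|\det F|$, where $F=[S^{L_i}Dx_i]_i$. Every orbit spans $\mathbb R^d$, so the maximum is positive. By Cramer's rule and maximality, the $i$th row $f_i$ of $F^{-1}$ satisfies $|\langle f_i,S^LDx_i\rangle|\le1$ for every $L$. Thus $\eta\|f_i\|\le\sqrt d$, and $\|F^{-1}\|\le d/\eta$. Since $\|F\|\le2\sqrt d$,
$$\operatorname{cond}(D^{-1}F)\le2\cdot2\sqrt d\cdot d/\eta=16d^4K.\qquad∎$$

### A.6. Signed weights

Define $r$ and $\delta$ from the moduli $|w_j|$. Formula (3.1) then holds up to a sign that depends only on $p$, $L$, and the signs of the weights.

**Proof of Theorem 3.10, part 1.** The argument of Subsection A.2 gives either dependent columns or a real $q\times q$ matrix satisfying (3.3). The matrices of operator norm $1$ satisfying (3.3) form a compact set. It suffices to show that this set contains no orthogonal matrix.

For an orthogonal matrix, (3.3) and the arithmetic–geometric mean inequality give $Z_{0i}^2\le1/q$. These squares sum to $1$, so equality holds in every column. All entries then have modulus $q^{-1/2}$. Two such columns cannot be orthogonal when $q$ is odd. ∎

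**Proof of Theorem 3.10, part 2.** Take $d$ large, and set $\ell=\log d$ and
$$\sigma=32d^{-1/8}\ell^{3/8},\quad\beta=\sigma/8,\quad b=\lceil32\ell/\beta^2\rceil,\quad n=\lceil\sqrt{d\ell}\,\rceil,\quad v=\frac2{d\sigma^2}.$$
These choices give
$$2\mathrm e\,bn/d\le\sigma^2/2,\qquad nv\le\sigma^2/64,\qquad\frac{n\sigma^2}{128v}\ge d\ell^2.\tag{A.2}$$
Let the entries of $X=[x_1\ \cdots\ x_d]$ be independent signs with mean $\beta$.

*Step 1: A uniform norm estimate.* With probability $1-o(1)$, every nonempty row set $R$ and every $u\in\mathbb R^d$ satisfy
$$\|X_R\operatorname{diag}(u)\|^2\ge\frac{|R|\,\|u\|^2}{2b}.\tag{A.3}$$

To see this, call column $i$ *bad* for $R$ if $\sum_{j\in R}x_{i,j}<\beta|R|/2$. By Hoeffding's inequality, this has probability at most $\exp(-\beta^2|R|/8)$. The probability that some $R$ with $|R|\ge b$ has $b$ bad columns is at most
$$\sum_{m\ge b}d^{m+b}\exp(-\beta^2mb/8)\le\sum_{m\ge1}d^{-2m}=o(1).$$

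Assume that this does not occur. If $|R|<b$, a single row proves (A.3). If some $u_i^2\ge\|u\|^2/(2b)$, a single column proves it. Otherwise the bad columns carry at most half of $\|u\|^2$. Testing on the left with $\mathbf 1_R/\sqrt{|R|}$ then gives the lower bound $\beta^2|R|\|u\|^2/8$, which suffices.

*Step 2: Good conditioning forces rows with small entries.* Assume (A.3) and $\chi_W(X)<1/\sigma$. Then some scaled orbit matrix has $\|Z\|=1$ and $\sigma_{\min}(Z)\ge\sigma$. Absorbing powers of $r$, write
$$Z_{pi}=a_{pi}x_{i,p+L_i},\qquad|a_{pi}|=c_i\delta_{p+L_i}/\delta_p,\qquad\max_p\delta_p=1.$$
All rows and columns of $(a_{pi})$ have norm at most $1$. For each $L$, the ratios $\delta_{p+L}/\delta_p$ have product $1$. The arithmetic–geometric mean inequality therefore gives $c_i^2\le1/d$.

Fix $L$. For some $m$, at least $m$ of the squared ratios are at least $d/(\mathrm em)$. Otherwise their product would be less than $d^d/(\mathrm e^dd!)<1$. Restrict $Z$ to those $m$ rows and to the columns of depth $L$. By (A.3),
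$$\sum_{i:L_i=L}c_i^2\le2\mathrm eb/d.$$

Let $I$ index the $n$ largest values of $\delta$, and put $\lambda=\min_I\delta$. At a coordinate $p_0$ with $\delta_{p_0}=1$,
$$\sigma^2\le\|Z^\top e_{p_0}\|^2=\sum_ic_i^2\delta_{p_0+L_i}^2\le2\mathrm e\,bn/d+\lambda^2.$$
By (A.2), $\lambda^2\ge\sigma^2/2$. Consequently $a_{pi}^2\le v$ for all $p\in I$ and all $i$.

Call a choice of weights, depths, scalings, and an $n$-element set $I$ *admissible* if all rows of $(a_{pi})$ have norm at most $1$ and $a_{pi}^2\le v$ for $p\in I$. This notion does not depend on $X$. It remains to show that, with probability $1-o(1)$, no admissible choice has $\sigma_{\min}(Z)\ge\sigma$.

*Step 3: One admissible choice.* For a fixed choice, the entries of $Z$ are independent. Condition on the rows outside $I$, and choose a $d\times n$ matrix $N$ with orthonormal columns in their kernel. Then $f=\|Z_IN\|_F$ satisfies $f\ge\sqrt n\,\sigma_{\min}(Z)$. Separating the mean of $Z_I$ from its centered part and using (A.2), we get
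$$\mathbb Ef\le\beta\sqrt n+n\sqrt v\le\sigma\sqrt n/4.$$

We use Talagrand's convex concentration inequality, in the form given by [2, Theorem 6.10]. A convex $\Lambda$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $\exp(-t^2/(8\Lambda^2))$. Here $f$ is convex and $\sqrt v$-Lipschitz in the remaining signs. Therefore
$$\Pr\big(\sigma_{\min}(Z)\ge\sigma/2\big)\le\exp\big(-n\sigma^2/(128v)\big)\le\exp(-d\ell^2).$$

*Step 4: All admissible choices.* There are at most $d^d4^d$ choices of the depths, the signs of the weights, and $I$. Fix these. Each $\log|a_{pi}|$ is a linear function of $(\log c,\log\delta)\in\mathbb R^{2d}$. Consider the hyperplanes
$$\log|a_{pi}|=\log(j/d^2),\qquad1\le j\le d^2.$$
There are at most $d^4$ of them, so they divide $\mathbb R^{2d}$ into at most $(2d^4+1)^{2d}$ faces of all dimensions. Select one admissible representative from each face that contains one.

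Two admissible points of the same face give matrices $Z$ whose entries differ by at most $d^{-2}$. These matrices differ in operator norm by at most $1/d\le\sigma/2$. In total there are $\exp(O(d\ell))$ representatives. By Step 3, with probability $1-o(1)$ all of them have $\sigma_{\min}(Z)<\sigma/2$, and then every admissible choice has $\sigma_{\min}(Z)<\sigma$.

Together with Steps 1 and 2, this shows that, with probability $1-o(1)$, every real shift satisfies $\chi_W(X)\ge1/\sigma$. ∎
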